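# The Exact Price of Privacy in Fair Selection with a Limited Number of Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiring and admission decisions should be private, fair and accurate, and they cannot exceed the number of available positions. If the list of selected applicants is published, $\epsilon$-differential privacy limits accuracy to $e^\epsilon$ times that of a lottery. We study the case where each applicant is told only their own outcome, so that the natural requirement is joint differential privacy. We first give a rationing procedure that is exactly optimal for every number of applicants $n$, every number of positions $m$ and every $(\epsilon,\delta)$. It preserves perfect equal opportunity. We then characterize what pure joint privacy can achieve when $1\ll m\ll n$. There is an explicit convex function $\Psi_\epsilon$ such that admitting an applicant with probability $u$ uses up $\Psi_\epsilon(u)$ positions. An admission rule is asymptotically attainable if and only if its expected total cost is at most $m$. This determines the best perfectly fair accuracy for every population. In the worst case it is a fraction $\Psi_\epsilon^{-1}(1)$ of the non-private optimum, which is about $0.925$ at $\epsilon=1$ and asymptotic to $\frac\epsilon2\ln^2\frac1\epsilon$ as $\epsilon\to0$.

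## 1 Introduction

Scores produced by supervised models are used to decide who is hired or admitted. Such a process may treat qualified members of different groups unequally, and its outcome may expose the applicants' data. Selection also differs from classification because applicants compete for a limited number of positions. One person's rejection is therefore evidence about another person's score.

Khalili, Zhang, Abroshan and Sojoudi [15] asked whether selection can be private, perfectly fair and accurate at once. They gave conditions under which the exponential mechanism is perfectly fair at some privacy level. On their credit data, these levels are $\epsilon=10.35$ for one position and $\epsilon=22.47$ for two. Their model protects the whole list of winners, so an applicant's chance of winning can depend only weakly on their own score when $\epsilon$ is small.

In this paper, decisions are communicated individually. An applicant's own outcome is not hidden from them, but their data must be protected against all other applicants acting together. We determine how accurate a perfectly fair selection can be under this requirement.

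**Related work.** Equal opportunity is due to Hardt *et al.* [8]. Cummings *et al.* [6] show that a private learner cannot always output a nontrivial, exactly fair classifier. As in [15], we assume that the population is known and protect the applicants' data.

Joint differential privacy was introduced by Kearns *et al.* [14]. The closest results to ours concern allocation. Hsu *et al.* [11] compute nearly optimal matchings under pure joint privacy when supplies are large, and Huang and Zhu [12] obtain nearly tight supply requirements for packing under approximate privacy. Their feasibility guarantees hold with high probability. We show that pure privacy with *certain* feasibility loses a constant fraction of the optimum however large the supply is, and we compute the constant. Jacobsen and Kohli [13] study prediction and allocation under a concentrated form of joint privacy. Angel *et al.* [1] and Chen *et al.* [5] design private allocators for identical resources using dummy requests. Theorem 1 identifies the optimum among all jointly private allocators.

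We borrow several ideas. Making each privacy inequality tight along a path appears in partition selection [7]. Drawing an independent shortlist and then repairing it is contention resolution [4]. Our lower bound refines the packing argument [9], and the block argument in Lemma 3 follows the usual way of finding the speed of a branching random walk [2]. Theorem 3 is a private, large-market counterpart of Border's description of feasible winning probabilities [3].

**Main contributions.**

- We solve private rationing exactly for all $n,m,\epsilon,\delta$. This gives the exact worst-case accuracy of private, perfectly fair selection (Theorems 1 and 2).
- Our main result characterizes the admission rules attainable under pure joint privacy when $1\ll m\ll n$ (Theorem 3). For every population, the best perfectly fair accuracy is then the value of an explicit convex program (Corollary 1).
- We show that the same worst-case constant applies to any number of decision-makers (Theorem 4).

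Section 2 describes the model and Section 3 contains the analysis. Section 4 treats several decision-makers, Section 5 gives a numerical example, and Section 6 concludes. All proofs are in the appendix.

## 2 Model

There are $n$ applicants and $m\le n$ positions. Applicant $i$ has observable features $X_i$ in a finite set $\mathcal X$, a group $A_i$, and a hidden qualification state $Y_i\in\{0,1\}$. The features may be just the score of a black-box model, and they need not include the group. The tuples $(X_i,A_i,Y_i)$ are independent copies of $(X,A,Y)\sim\mathsf F$, where $\mathsf F$ is known. Every feature value and every event $\{A=a,Y=1\}$ has positive probability.

A *mechanism* $\mathscr M$ maps a database $D\in\mathcal X^n$ to a random set of admitted applicants. We require $|\mathscr M(D)|\le m$ with probability one for every $D$. Let $\mathbf D=(X_1,\dots,X_n)$. The *admission rule* of $\mathscr M$ is
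$$q(x)=\frac1n\sum_{i=1}^n\Pr\{i\in\mathscr M(\mathbf D)\mid X_i=x\}.$$

### 2.1 Joint differential privacy

Throughout, $\epsilon>0$ and $0\le\delta<1$.

**Definition 1 (Joint differential privacy [14]).** A mechanism is $(\epsilon,\delta)$-*jointly private* if, whenever $D$ and $D'$ differ only in entry $i$, every event $\mathcal W$ determined by the outcomes of the applicants other than $i$ satisfies
$$\Pr\nolimits_D\{\mathcal W\}\le e^\epsilon\Pr\nolimits_{D'}\{\mathcal W\}+\delta .$$
When $\delta=0$, we call it $\epsilon$-*jointly private*.

### 2.2 Fairness and accuracy metrics

We use the metrics of [15], averaged over the applicant's index. Given $X_i$, the outcome of applicant $i$ is independent of $(A_i,Y_i)$. Both metrics therefore depend only on the admission rule.

**Definition 2 (Fairness).** A rule $q:\mathcal X\to[0,1]$, or a mechanism with this rule, is *perfectly fair* if $E\{q(X)\mid A=a,Y=1\}$ is the same for all groups $a$.

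**Definition 3 (Accuracy).** The *accuracy* of a mechanism is the expected fraction of positions filled by qualified applicants,
$$\theta=\frac nm E\{q(X)Y\}.$$

An empty position thus counts as an error. Our proofs use only that fairness is a system of homogeneous linear equations satisfied by constant rules. They apply unchanged to demographic parity and equalized odds.

Every mechanism has $nE\{q(X)\}\le m$. Even without privacy, perfectly fair accuracy is therefore at most
$$\theta_\infty(\mathsf F)=\max\Big\{\tfrac nmE\{q(X)Y\}:\ q\text{ perfectly fair},\ nE\{q(X)\}\le m\Big\}.$$

If the whole list is $\epsilon$-differentially private, then $q(x)\le e^\epsilon E\{q(X)\}\le e^\epsilon m/n$, and so
$$\theta\le e^\epsilon\Pr\{Y=1\}.\tag{1}$$
The bound (1) also holds for an $\epsilon$-jointly private mechanism that always fills all $m$ positions, since the other outcomes then determine that of applicant $i$. The freedom to leave positions empty is essential.

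### 2.3 Making selections by rationing

Suppose that $K\le N$ applicants are shortlisted for $M\le N$ positions. Fix a nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(t)\ge t$. Set $t_K(0)=1$, set $t_K(s)=0$ for $s>\min\{K,M\}$, and set $t_N(s)=1$ for $s\le M$. For $K=N-1,\dots,1$ and $1\le s\le\min\{K,M\}$, define
$$t_K(s)=\phi\big(\tilde t_K(s)\big),\qquad \tilde t_K(s)=\Big(1-\frac s{K+1}\Big)t_{K+1}(s)+\frac s{K+1}\,t_{K+1}(s+1).\tag{2}$$

**Definition 4 (Rationing).** Given $K$ shortlisted applicants, $\phi$-*rationing* draws an integer $S_K$ with $\Pr\{S_K\ge s\}=t_K(s)$ and admits a uniformly random subset of the shortlist of that size.

If $S_{K+1}$ of $K+1$ applicants are admitted and one of the $K+1$ is then deleted at random, $\tilde t_K(s)$ is the probability that at least $s$ admitted applicants remain. By induction, each $t_K$ is a valid tail function. The table takes $O(NM)$ operations to compute.

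## 3 Analysis

### 3.1 Fairness-Privacy Trade-off

Take $M=m$, $N=n$ and
$$\phi(t)=\min\{e^\epsilon t+\delta,\ 1-e^{-\epsilon}(1-t-\delta),\ 1\}.\tag{3}$$
We represent a shortlist $T$ by its indicator vector $1_T\in\{0,1\}^n$.

**Theorem 1.** *Rationing with (3) is $(\epsilon,\delta)$-jointly private. Conversely, let $\mathscr M$ be any $(\epsilon,\delta)$-jointly private mechanism on $\{0,1\}^n$, and let $T$ be a uniformly random set of $K$ applicants. Then for all $K$ and $s$,*
$$\Pr\{|\mathscr M(1_T)\cap T|\ge s\}\le t_K(s).$$

One procedure is thus optimal for all shortlist sizes simultaneously, in the sense of stochastic dominance. It also treats shortlisted applicants symmetrically, so it preserves the fairness of the shortlist.

Let $c=E\{S_K\}/m$, where $K\sim\mathrm{Bin}(n,m/n)$. Let $\mathsf F_0$ be the population in which $X=Y$, $\Pr\{Y=1\}=m/n$, and $A$ is independent of $Y$. Note that $\theta_\infty(\mathsf F_0)=1$.

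**Theorem 2.** *The following statements hold.*

1. *For every $\mathsf F$, some $(\epsilon,\delta)$-jointly private, perfectly fair mechanism has accuracy $c\,\theta_\infty(\mathsf F)$.*
2. *Under $\mathsf F_0$, no $(\epsilon,\delta)$-jointly private mechanism has accuracy above $c$.*
3. *If $\epsilon$ is fixed, $m\to\infty$ and $\ln(1/\delta)=o(m)$, then $c\to1$.*

Hence $c$ is the exact worst-case factor for every choice of the parameters. We next turn to $\delta=0$, where the loss does not vanish, and find the optimum for each population.

### 3.2 Accuracy-Privacy Trade-off

Let $p=1-e^{-\epsilon}$ and $\mathrm{kl}(v\|u)=v\ln\frac vu+(1-v)\ln\frac{1-v}{1-u}$. For $0\le u<1$, define
$$g(u)=\min\{v\in[0,u]:\ \mathrm{kl}(v\|u)\le\epsilon\}.$$
Then $g(u)=0$ exactly when $u\le p$. The *cost* of admission probability $u$ is
$$\Psi(u)=\Psi_\epsilon(u)=\begin{cases}u,&0\le u\le p,\\[2pt] p\,\exp\Big\{\displaystyle\int_p^u\frac{dv}{v-g(v)}\Big\},&p<u\le1.\end{cases}$$
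This function is finite, increasing and convex, and $\Psi(u)>u$ for $u>p$ (Lemma 1 in the appendix).

**Theorem 3.** *For every $\epsilon>0$ and $\zeta\in(0,1)$ there is $m_0$ such that the following hold for all $n\ge m\ge m_0$ and all populations $\mathsf F$.*

1. *The admission rule of every $\epsilon$-jointly private mechanism satisfies*
$$(n-m/p)\,E\{\Psi(q(X))\}\le(1+\zeta)m.$$
2. *If $q:\mathcal X\to[0,1]$ satisfies $nE\{\Psi(q(X))\}\le m$, then $(1-\zeta)q$ is exactly the admission rule of an $\epsilon$-jointly private mechanism.*

The threshold $m_0$ does not depend on $n$, on $\mathsf F$ or on the size of $\mathcal X$.

To interpret $\Psi$, suppose that a class of applicants is admitted at rate $u$ and that more applicants of the same kind arrive. Privacy requires the old outcome to remain possible, losing at most a factor $e^\epsilon$ in probability per newcomer. By symmetry, admitting the newcomers at a lower rate $v$ loses a factor of about $e^{\mathrm{kl}(v\|u)}$ per newcomer. The mechanism must therefore be ready to admit them at rate $g(u)$, and this continues until the rate of the class has been diluted to $p$. The function $\Psi$ counts the positions filled together with those held back for newcomers.

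Define
$$\theta_\epsilon(\mathsf F)=\max\Big\{\tfrac nmE\{q(X)Y\}:\ q\text{ perfectly fair},\ nE\{\Psi(q(X))\}\le m\Big\},\tag{4}$$
and let $\rho(\epsilon)=\Psi_\epsilon^{-1}(1)\in(p,1)$.

**Corollary 1.** *Let $\theta^*$ be the best accuracy of an $\epsilon$-jointly private, perfectly fair mechanism. If $m\ge m_0$ and $n>m/p$, then*
$$(1-\zeta)\,\theta_\epsilon(\mathsf F)\le\theta^*\le\frac{1+\zeta}{1-m/(pn)}\,\theta_\epsilon(\mathsf F).$$
*Moreover, $\theta_\epsilon(\mathsf F)\ge\rho(\epsilon)\theta_\infty(\mathsf F)$, with equality for $\mathsf F_0$. In particular, for $\delta=0$ we have $c\to\rho(\epsilon)$ as $m\to\infty$ and $m/n\to0$. Finally,*
$$\rho(\epsilon)\sim\frac\epsilon2\ln^2\frac1\epsilon\qquad(\epsilon\to0).$$

Program (4) also shows the shape of the best rule. By Lagrange duality, $q(x)$ maximizes $u\,v(x)-\mu\Psi(u)$ over $u\in[0,1]$. Here $\mu\ge0$ is the price of a position, and $v(x)$ is $\Pr\{Y=1\mid X=x\}$ adjusted by the fairness multipliers. When $\mu>0$, applicants with $v(x)<\mu$ are rejected. Those with $v(x)>\mu$ enter a lottery in which their chance exceeds $1-e^{-\epsilon}$ and solves $\Psi'(q(x))=v(x)/\mu$.

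## 4 More than one decision-maker

Now suppose that decision-maker $j$ has $m_j$ positions. Each applicant's private input is a tentative offer from at most one decision-maker, and a mechanism confirms or withdraws each offer. No distribution is assumed.

**Theorem 4.** *For all $\epsilon,\zeta>0$ there is $M_0$ with the following property. For any number of decision-makers with $m_j\ge M_0$, some $\epsilon$-jointly private mechanism never exceeds any capacity, and confirms each offer from $j$ with probability at least $\rho(\epsilon)-\zeta$ whenever $j$ has made at most $m_j$ offers. The constant $\rho(\epsilon)$ cannot be increased, even for one decision-maker.*

In the matching algorithm of Hsu *et al.* [11], each assignment is a function of the agent's own data and a differentially private public signal. Suppose that the signal is $\eta$-differentially private, and treat the assignments as tentative offers. By composition, Theorem 4 gives an $(\epsilon+\eta)$-jointly private algorithm that is always feasible. Whenever the original matching is feasible, it retains at least a fraction $\rho(\epsilon)-\zeta$ of its welfare in expectation.

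Conversely, apply Corollary 1 to $\mathsf F_0$. As the supply grows, no always-feasible $\epsilon$-jointly private algorithm has approximation ratio above $\rho(\epsilon)+o(1)$, even for one type of good and values in $\{0,1\}$.

## 5 Numerical Example

Consider $\mathsf F_0$ with $n=100m$ and $m$ large, so that the non-private accuracy is close to one. The last row of the table was obtained by numerical quadrature. All entries are rounded.

| Accuracy | $\epsilon=0.1$ | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ |
|---|---|---|---|---|
| Upper bound (1) for a published list | 0.011 | 0.016 | 0.027 | 0.074 |
| Qualified applicants admitted at rate $p$ | 0.10 | 0.39 | 0.63 | 0.86 |
| Optimal rule in (4), $\rho(\epsilon)$ | 0.49 | 0.82 | 0.925 | 0.98 |

## 6 Conclusion

When outcomes are communicated individually, selection can be perfectly fair and accurate at small privacy parameters without ever exceeding its capacity. We found the exact worst-case loss for all parameters. Under pure privacy, we found the asymptotically optimal accuracy for every population when $1\ll m\ll n$. The optimum for a given population remains open when $m$ is small. It also remains open when $m/n$ is a fixed constant, where the bounds of Corollary 1 differ by the factor $1-m/(pn)$.

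## Appendix

### Proofs

We use two closure properties of joint privacy. It is preserved if each input is first passed through an independent random map, since we may condition on the other applicants' images and average the privacy inequality. It is also preserved if each admitted applicant is then discarded independently, with a probability that depends only on their own input.

Let $H(k,s)=k\Psi(s/k)$ for $0\le s\le k$, with $H(0,0)=0$. For $p<u<1$, let
$$\lambda(u)=\ln\frac{u}{1-u}-\ln\frac{g(u)}{1-g(u)}>0,\qquad \pi(u)=\frac{\Psi'(u)}{\lambda(u)}.$$

**Lemma 1 (The cost function).**

(a) *$\Psi$ is continuous, increasing and convex on $[0,1]$, and continuously differentiable on $[0,1)$. Also $\Psi(u)>u$ for $u>p$.*

(b) *$H$ is convex. If $f=s/k<1$ and the real numbers $a,\ell$ satisfy $0\le s+a\le k+\ell$, then*
$$H(k+\ell,s+a)-H(k,s)\ge\Psi'(f)\big(a-\ell g(f)\big).$$

(c) *$\pi$ is increasing on $(p,1)$. For $u\in(p,1)$ and $v\in[0,1]$,*
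$$\Psi'(u)\big(v-g(u)\big)\ge\pi(u)\big(\epsilon-\mathrm{kl}(v\|u)\big).$$

*Proof.* The function $\mathrm{kl}(\cdot\|u)$ is convex and decreases strictly from $-\ln(1-u)$ to $0$ on $[0,u]$. Hence $g$ is continuous, and $\mathrm{kl}(g(u)\|u)=\epsilon$ for $u>p$. The tangent at $g(u)$ gives
$$\mathrm{kl}(v\|u)\ge\epsilon-\lambda(u)\big(v-g(u)\big).\tag{5}$$
Multiplying by $\pi(u)$ proves the inequality in (c).

On $(p,1)$, implicit differentiation and the identity $\Psi'=\Psi/(u-g)$ give
$$g'=\frac{u-g}{\lambda u(1-u)}>0,\qquad(\ln\Psi')'=\frac{g'}{u-g}=\frac1{\lambda u(1-u)}>0.$$
Since $\lambda'=\frac1{u(1-u)}-\frac{g'}{g(1-g)}$, we obtain
$$(\ln\pi)'=\frac{g'}{\lambda g(1-g)}>0.$$
This completes (c).

We have $\Psi'=1$ on $[0,p]$, and $\Psi'$ is continuous at $p$ and increasing beyond it. Taking $v=u$ in (5) gives $1/(u-g(u))\le\lambda(u)/\epsilon$. As $g$ is increasing, $\lambda(u)\le\ln\frac1{1-u}+O(1)$ near $u=1$. The integral defining $\Psi(1)$ therefore converges. Finally, $\Psi(u)>u$ for $u>p$ because $g>0$ there. This proves (a).

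The function $H$ is the perspective of a convex function, so it is convex. Its partial derivatives are $\partial_sH=\Psi'(f)$ and $\partial_kH=\Psi(f)-f\Psi'(f)=-g(f)\Psi'(f)$. This proves (b). ∎

To ration several lists at once, we split $\epsilon=\epsilon'+\eta$ with $\epsilon',\eta>0$ and use
$$\phi(t)=\min\{e^{\epsilon'}t,\ 1-e^{-\eta}(1-t)\}.\tag{6}$$

**Lemma 2 (Privacy of rationing).** *Rationing with (3) is $(\epsilon,\delta)$-jointly private. If each applicant joins at most one of several lists, and the lists are rationed independently with the same function (6), then the result is $\epsilon$-jointly private.*

*Proof.* Fix an applicant $i$ and the $K$ other members of a list. Whether or not $i$ joins, the admitted others form a uniformly random subset given their number. It suffices to compare the two laws of this number. Its tail is $\tilde t_K$ if $i$ joins and $t_K$ otherwise.

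Let $G(v)=\max\{0\le s\le\min\{K,M\}:v\le\tilde t_K(s)\}$, with $\tilde t_K(0)=1$. Let $U$ be uniform on $[0,1]$, and let $V$ have distribution function $\phi$ on $[0,1]$. By (2), $G(U)$ has tail $\tilde t_K$ and $G(V)$ has tail $t_K$.

Under (3), $V$ has an atom of mass $\delta$ at $0$, a density in $[e^{-\epsilon},e^\epsilon]$ on $(0,1-\delta)$, and no other mass. Thus $U$ and $V$ satisfy the $(\epsilon,\delta)$ inequality in both directions, and so do their images under $G$.

Under (6), $V$ has a density in $[e^{-\eta},e^{\epsilon'}]$. When $i$ leaves a list, the probability of each outcome for its other members is multiplied by a factor in $[e^{-\eta},e^{\epsilon'}]$. When $i$ joins a list, the factor is in $[e^{-\epsilon'},e^{\eta}]$. Changing the input of $i$ involves at most one departure and one arrival. By independence of the lists, the total factor is in $[e^{-\epsilon},e^\epsilon]$. ∎

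We record two consequences of (2). First, $\tilde t_{K-1}(s-1)\ge t_K(s)$. Writing $\phi^j$ for the $j$-th iterate of $\phi$, we get
$$t_{K-j}(s-j)\ge\phi^j\big(t_K(s)\big)\qquad\text{for }j\le s\le\min\{K,M\}.\tag{7}$$
Second, $t_K\ge\tilde t_K$, and the law with tail $\tilde t_K$ has mean $\frac K{K+1}E\{S_{K+1}\}$. Hence
$$E\{S_K\}/K\ \text{ is nonincreasing in }K.\tag{8}$$

**Proof of Theorem 1:**

Privacy follows from Lemma 2. For the converse, let $u_K(s)$ be the probability in the statement. Draw a uniformly random set $T'$ of size $K+1$, and delete a uniformly random member $i$ to obtain $T$. The event that at least $s$ members of $T$ are admitted does not involve $i$. Apply Definition 1 to this event and to its complement. For fixed $T'$ and $i$, this gives
$$\Pr\{|\mathscr M(1_T)\cap T|\ge s\}\le\phi\big(\Pr\{|\mathscr M(1_{T'})\cap T|\ge s\}\big).$$
Since $\phi$ is concave, averaging over $T'$ and $i$ yields
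$$u_K(s)\le\phi\Big(\big(1-\tfrac s{K+1}\big)u_{K+1}(s)+\tfrac s{K+1}u_{K+1}(s+1)\Big).$$
We also have $u_K(s)=0$ for $s>\min\{K,m\}$, so $u_n\le t_n$. Backward induction gives $u_K\le t_K$ for all $K$. ∎

**Proof of Theorem 2:**

1\. Let $q$ attain $\theta_\infty(\mathsf F)$. Mixing $q$ with the constant rule $1$ preserves fairness and does not lower the objective, so we may assume $nE\{q(X)\}=m$. Shortlist each applicant independently with probability $q(X_i)$, and ration with (3). This mechanism is $(\epsilon,\delta)$-jointly private.

Given that $i$ is shortlisted, the probability of admission is a constant that depends on neither $i$ nor $X_i$. The shortlist size is $\mathrm{Bin}(n,m/n)$, so this constant is $c$. The admission rule is $cq$, which is perfectly fair and has accuracy $c\,\theta_\infty(\mathsf F)$.

2\. Under $\mathsf F_0$, the number of qualified applicants is $\mathrm{Bin}(n,m/n)$. Given this number, they form a uniformly random set. Sum the bound of Theorem 1 over $s\ge1$.

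3\. Each application of $\phi$ multiplies $t$ by at least $e^\epsilon$ or multiplies $1-t$ by at most $e^{-\epsilon}$. Hence $\phi^j(\delta)\ge1-1/m$ for some $j=O(\ln(m/\delta))=o(m)$. Also, $t_K(\min\{K,m\})\ge\delta$ for every $K$.

If $K+j\le n$, then (7), applied from $K+j$, gives $S_K\ge\min\{K,m-j\}$ with probability at least $1-1/m$. If $K+j>n$, then (7), applied from $t_n(m)=1$, gives $S_K\ge m-j$ with probability one. The shortlist size has mean $m$ and variance at most $m$, so $c\to1$. ∎

**Proof of Theorem 3, part 1:**

Fix $0<\xi<\min\{1/2,1-p\}$. Implied constants below depend only on $\epsilon$ and $\xi$, and $m$ is large in terms of these.

*Step 1: finitely many classes.* Partition $[0,1]$ into $d=d(\epsilon,\xi)$ intervals. The first is $[0,p]$, and on each of the others $\Psi$ varies by a factor of at most $1+\xi$. The *class* of $x$ is the interval containing $q(x)$. We ignore empty classes. Let $w_j$ be the probability of class $j$ and let $\bar q_j$ be the conditional mean of $q(X)$ on it. Since $\Psi$ is linear on $[0,p]$,
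$$E\{\Psi(q(X))\}\le(1+\xi)\sum_jw_j\Psi(\bar q_j).\tag{9}$$

Define a new mechanism whose input is a vector of class labels. It draws features independently from $\mathsf F$ conditional on the labels, and runs the original mechanism with the applicants in uniformly random order. It is $\epsilon$-jointly private, admits at most $m$ applicants, and is symmetric under permutations. On independent labels with law $w$, it admits an applicant of class $j$ with probability $\bar q_j$. We work with this mechanism from now on.

*Step 2: a starting configuration.* Let $\ell=\lceil\sqrt m\rceil$ and $r=\lceil m/p\rceil+d\ell$. If $n\le r$, the left side of the claim is at most $(d\ell+1)\Psi(1)\le m$, and we are done. Otherwise, call the first $n-r$ applicants *active* and the others *reserves*.

Let $k_j$ be the number of active applicants of class $j$, and let $Z_j$ be the number of them who are admitted. For vectors, write $H(k,s)=\sum_jH(k_j,s_j)$. By Jensen's inequality,
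$$E\{H(k,Z)\}\ge\bar H:=(n-r)\sum_jw_j\Psi(\bar q_j).$$
Fix a label vector for which the conditional expectation is at least $\bar H$.

The vector $Z$ takes at most $(m+1)^d$ values, and $H(k,Z)\le\Psi(1)m$. Values of probability below $(m+1)^{-d-1}$ therefore contribute at most $\Psi(1)$ to the expectation. So some vector $s$ satisfies
$$\Pr\{Z=s\}\ge(m+1)^{-d-1},\qquad H(k,s)\ge\bar H-\Psi(1).$$

We now lower $s$. If $k_j<\xi m/d$, set $s_j=0$. These changes reduce $H$ by at most $\xi\Psi(1)m$ in total. In the other classes, replace $s_j$ by $\min\{s_j,\lfloor(1-\xi)k_j\rfloor\}$. The classes affected have total size at most $m/(1-\xi)\le2m$, and their new ratios $s_j/k_j$ are at least $1-2\xi$. Thus
$$H(k,s)\ge\bar H-\Psi(1)-\omega(\xi)m,\qquad \omega(\xi)=\xi\Psi(1)+2\big(\Psi(1)-\Psi(1-2\xi)\big).\tag{10}$$

A *configuration* consists of a label vector, an active set and a target vector $s$. To each configuration we attach
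$$L=-\ln\Pr\{Z\ge s\}\ge0,$$
where the inequality between vectors is coordinatewise. The starting configuration has $L=O(\ln m)$. Its ratios $f_j=s_j/k_j$, taken to be $0$ when $k_j=0$, are at most $1-\xi$. Moreover, $k_j\ge\xi m/d$ whenever $f_j>0$. In later configurations the $k_j$ only grow and the $f_j$ only decrease, so these last two properties persist.

*Step 3: one round.* Suppose that $f=\max_jf_j>p$, and let class $j$ attain the maximum. Give $\ell$ reserves the label $j$ and make them active. Step 4 verifies that enough reserves exist. Write $\Pr'$ for probabilities under the new labels and $Z'$ for the counts over the new active set. The event $\{Z\ge s\}$ involves none of the newcomers. Changing their labels one at a time gives
$$e^{-L}\le e^{\epsilon\ell}\Pr{}'\{Z\ge s\}.$$

On this event we have $Z'\ge s$. If in addition $Z'_j=s_j+a$, then at most $a$ newcomers are admitted. By symmetry, given $Z'$, the admitted active members of class $j$ form a uniformly random subset of size $s_j+a$.

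Let $b=\lfloor f\ell\rfloor$. For $0\le a\le b$, the ratio $f'=(s_j+a)/(k_j+\ell)$ satisfies
$$a/\ell\le f'\le f,\qquad f-f'\le\ell/k_j.$$
Hoeffding's inequality for sampling without replacement [10] states that a sample of size $\ell$, drawn from a population with marked fraction $f'\ge a/\ell$, contains at most $a$ marked items with probability at most $e^{-\ell\,\mathrm{kl}(a/\ell\|f')}$. The function $\mathrm{kl}(v\|\cdot)$ is Lipschitz on $[p/2,1-\xi]$, uniformly in $v$, and $\ell^2/k_j=O(1)$. This probability is therefore $O(1)\,e^{-\ell\,\mathrm{kl}(a/\ell\|f)}$.

We use this bound for $a<b$. All values $a\ge b$ together contribute at most $\Pr'\{Z'\ge s+b\mathbf e_j\}$, where $\mathbf e_j$ is the $j$-th unit vector. Since $\mathrm{kl}(v\|f)\le(v-f)^2/(f(1-f))$, we have $\ell\,\mathrm{kl}(b/\ell\|f)=O(1)$. Consequently,
$$e^{-L}\le O(1)\,e^{\epsilon\ell}\sum_{a=0}^{b}\Pr{}'\{Z'\ge s+a\mathbf e_j\}\,e^{-\ell\,\mathrm{kl}(a/\ell\|f)}.$$

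Choose $a$ with the largest term, and take $s+a\mathbf e_j$ as the new target. The new configuration has
$$L'-L\le\ell\big(\epsilon-\mathrm{kl}(a/\ell\|f)\big)+O(\ln m).$$
In particular, $L'$ is finite. Let $H$ and $H'$ be the values of $H(k,s)$ before and after the round. By Lemma 1(b) and (c), and since $\pi(f)\le\pi(1-\xi)$,
$$H'-H\ge\ell\,\pi(f)\big(\epsilon-\mathrm{kl}(a/\ell\|f)\big)\ge\pi(f)(L'-L)-O(\ln m).\tag{11}$$

*Step 4: summing over rounds.* Repeat Step 3 while some ratio exceeds $p$. Since $L$ stays finite, the capacity constraint gives $\sum_js_j\le m$ at all times. A class is enlarged only when $k_j<s_j/p$, and $s_j$ never decreases. Hence the number of its newcomers, including a batch about to be added, is at most $s_j/p+\ell$. The total is at most $m/p+d\ell\le r$. The reserves therefore suffice, and the process stops after $J=O(\sqrt m)$ rounds.

Let $H_t$ and $L_t$ be the values after $t$ rounds, and let $\pi_t$ be the value of $\pi(f)$ in round $t+1$. The largest ratio never increases, so Lemma 1(c) shows that $\pi_t$ is nonincreasing. If $J\ge1$, summation by parts and $L_t\ge0$ give
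$$\sum_{t=0}^{J-1}\pi_t(L_{t+1}-L_t)=\pi_{J-1}L_J+\sum_{t=1}^{J-1}(\pi_{t-1}-\pi_t)L_t-\pi_0L_0\ge-\pi_0L_0\ge-O(\ln m).$$

At the end all ratios are at most $p$, so $H_J=\sum_js_j\le m$. Summing (11) yields $H_0\le m+O(\sqrt m\ln m)$, which also holds if $J=0$. Combining this with (9), (10) and $r-m/p=O(\sqrt m)$, we obtain
$$(n-m/p)\,E\{\Psi(q(X))\}\le(1+\xi)\big(1+\omega(\xi)\big)m+O(\sqrt m\ln m).$$
By continuity of $\Psi$, $\omega(\xi)\to0$ as $\xi\to0$. Choose $\xi$ small and then $m_0$ large. ∎

Part 2 rests on the following lemma.

**Lemma 3 (Admission probability under rationing).** *Fix $u,\xi\in(0,1)$. For every $\epsilon'<\epsilon$ sufficiently close to $\epsilon$, there is $M_0$ with the following property. If $M\ge M_0$ and $N\ge2M/\min\{u,p\}$, then rationing with (6) satisfies*
$$E\{S_K\}/K\ge u-\xi\qquad\text{whenever }1\le K\le(1-\xi)M/\Psi(u).$$

*Proof.* Let $u_0=\min\{u,p\}/2$, $K_0=\lceil M/u_0\rceil\le N$ and $I=[u_0/2,u]$. Choose $\sigma>0$ such that $2\sigma<f-g(f)$ for all $f\in I$ and $4\sigma\Psi'(u)/u_0\le\xi/2$. By strict monotonicity of $\mathrm{kl}(\cdot\|f)$ on $[0,f]$ and compactness,
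$$\epsilon_1:=\max_{f\in I}\mathrm{kl}\big(g(f)+\sigma\,\|\,f\big)<\epsilon.$$
Fix any $\epsilon'$ with $\max\{\epsilon_1,\epsilon/2\}<\epsilon'<\epsilon$, and let $\beta=1-e^{-\eta}$. Then $\phi(t)\ge\min\{e^{\epsilon'}t,\beta\}$. Choose an integer $\ell\ge1/\sigma$ with
$$e^{-\ell\epsilon_1}/(\ell+1)\ge2e^{-\ell\epsilon'},$$
and set $\tau=\beta e^{-\epsilon'\ell}$. The constants $\sigma,\epsilon',\ell,\tau$ do not depend on $M$ or $N$. Call a pair $(K,s)$ *good* if $t_K(s)\ge\tau$.

*The pair $(K_0,M)$ is good.* For $K_0\le K<N$, we have
$$1-\frac M{K+1}\ge1-\frac p2\ge e^{-\epsilon/2}\ge e^{-\epsilon'}.$$
So (2) gives $t_K(M)\ge\min\{t_{K+1}(M),\beta\}$. Since $t_N(M)=1$, we get $t_{K_0}(M)\ge\beta\ge\tau$. Note also that $M/K_0\in I$ and $H(K_0,M)=M$.

*From one good pair to the next.* Let $(K,s)$ be good, with $f=s/K\in I$. Put $a=\lceil\ell(g(f)+\sigma)\rceil$, so that
$$g(f)+\sigma\le a/\ell\le g(f)+2\sigma<f.$$
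We claim that $(K-\ell,s-a)$ is good if $K$ exceeds a constant.

Take $K$ items of which $s$ are marked, and let $W_i$ be the number of marked items left after $i$ uniformly random deletions. The tails of $W_i$ obey the linear part of (2). Since $\tau e^{\epsilon'i}\le\beta$ for $i\le\ell$, induction on $i$ gives
$$t_{K-i}(s')\ge\tau e^{\epsilon'i}\Pr\{W_i\ge s'\}\qquad\text{for all }s'\ge0\text{ and }0\le i\le\ell.$$
As $K\to\infty$ with $\ell$ fixed, the ratio of $\Pr\{W_\ell=s-a\}$ to $\Pr\{\mathrm{Bin}(\ell,f)=a\}$ tends to one, uniformly for $f\in I$. The binomial probability is at least $e^{-\ell\,\mathrm{kl}(a/\ell\|f)}/(\ell+1)\ge2e^{-\ell\epsilon'}$. Thus $t_{K-\ell}(s-a)\ge\tau$ for large $K$, as claimed.

*Iteration.* Start from $(K_0,M)$ and repeat this step while $s/K\le u$. Each step increases $s/K$, by $O(1/K)$. By Lemma 1(b), it decreases $H$ by at most
$$\Psi'(f)\big(a-\ell g(f)\big)\le2\sigma\ell\,\Psi'(u).$$
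There are at most $K_0/\ell\le2M/(u_0\ell)$ steps, so $H\ge(1-\xi/2)M$ throughout. In particular, $K\ge M/(2\Psi(1))$ throughout, and every step is valid once $M$ is large. As $M\to\infty$, the iteration ends at a good pair with
$$u<s/K\le u+o(1),\qquad K\ge\big(1-\xi/2-o(1)\big)M/\Psi(u).$$

Let $j=\lceil\sqrt M\rceil$. Since $\phi^j(\tau)\to1$, inequality (7) gives $E\{S_{K-j}\}/(K-j)\ge u-o(1)$. For large $M$ we also have $K-j\ge(1-\xi)M/\Psi(u)$. The lemma now follows from (8). ∎

**Proof of Theorem 3, part 2:**

Let $q'=(1-\zeta/2)q$. Since $\Psi$ is convex and $\Psi(0)=0$, we have $nE\{\Psi(q'(X))\}\le(1-\zeta/2)m$.

Consider the grid $u_j=(1-\zeta/2)j/d$ for $0\le j\le d$. Choose $d=d(\epsilon,\zeta)$ so that the piecewise linear interpolation of $\Psi$ on this grid is at most $(1+\zeta/4)\Psi$. This is possible because $\Psi$ is linear on $[0,p]$, and is continuous and positive on $[p/2,1]$.

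Round each $q'(X_i)$ independently to an adjacent grid point $U_i$, with $E\{U_i\mid X_i\}=q'(X_i)$. Applicant $i$ joins list $j$ if $U_i=u_j$ with $j\ge1$, and is rejected if $U_i=0$. The expected list sizes $\kappa_j=n\Pr\{U_i=u_j\}$ satisfy
$$\sum_{j=1}^d\kappa_j\Psi(u_j)\le(1-\zeta/4)m.$$
Give list $j$ the capacity $M_j=\lfloor\kappa_j\Psi(u_j)+\zeta m/(4d)\rfloor$. These capacities sum to at most $m$.

Let $\xi=\min\{\zeta/(16d),\zeta u_1/4\}$, and choose one $\epsilon'$ for which Lemma 3 applies to all of $u_1,\dots,u_d$. Ration the lists independently with (6), taking $N\ge n$ large enough for that lemma. By Lemma 2, this is $\epsilon$-jointly private.

For large $m$, each $M_j$ exceeds the threshold in Lemma 3, and
$$\frac{(1-\xi)M_j}{\Psi(u_j)}\ge\kappa_j+\frac{\zeta m}{8d\,\Psi(1)}.$$
Given that $i$ joins list $j$, the size of this list is $1+\mathrm{Bin}(n-1,\kappa_j/n)$, independently of $X_i$. Its mean is at most $1+\kappa_j$, and its variance is at most $\kappa_j\le m/u_1$. By Chebyshev's inequality and Lemma 3, applicant $i$ is admitted with a probability $\alpha_j$ that depends only on $j$ and satisfies
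$$\alpha_j\ge(u_j-\xi)\big(1-O(1/m)\big)\ge(1-\zeta/2)u_j.$$

Finally, keep each admitted member of list $j$ independently with probability
$$\frac{1-\zeta}{1-\zeta/2}\cdot\frac{u_j}{\alpha_j}\le1.$$
The resulting admission rule is $\frac{1-\zeta}{1-\zeta/2}E\{U_i\mid X_i=x\}=(1-\zeta)q(x)$. All thresholds on $m$ depend only on $\epsilon$ and $\zeta$. ∎

**Proof of Corollary 1:**

Scaling a rule preserves perfect fairness, and $\Psi(hu)\le h\Psi(u)$ for $h\in[0,1]$. The lower bound follows by applying part 2 of Theorem 3 to an optimizer of (4). For the upper bound, part 1 shows that the rule of any $\epsilon$-jointly private, perfectly fair mechanism becomes feasible for (4) after scaling by $(1-m/(pn))/(1+\zeta)$.

Next, $\Psi(\rho q)\le q\Psi(\rho)=q$, so $\theta_\epsilon\ge\rho\,\theta_\infty$. Under $\mathsf F_0$, the objective of (4) is $q(1)$ and the constraint implies $\Psi(q(1))\le1$. Hence $\theta_\epsilon(\mathsf F_0)=\rho$. By Theorem 2, $\theta^*=c$ under $\mathsf F_0$, which gives the limit of $c$.

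It remains to estimate $\rho$, which solves
$$\int_p^\rho\frac{du}{\Delta(u)}=\ln\frac1p,\qquad\Delta(u)=u-g(u).$$
For $u>p$ we have $\epsilon=\int_{g}^u\frac{v-g}{v(1-v)}\,dv$, where $g=g(u)$. In this integral $g(1-u)\le v(1-v)\le u$, so
$$\sqrt{2\epsilon g(1-u)}\le\Delta(u)\le\sqrt{2\epsilon u}.$$
The upper bound gives $\ln(1/p)\ge\sqrt{2/\epsilon}\,(\sqrt\rho-\sqrt p)$. Therefore $\rho\le(1+o(1))\frac\epsilon2\ln^2\frac1\epsilon$, and in particular $\rho\to0$.

For the other direction, fix $\Lambda>2$. On $[p,\Lambda\epsilon]$, separating the cases $g\le u/2$ and $g>u/2$ shows that $\Delta\ge\epsilon/4$ for small $\epsilon$. On $[\Lambda\epsilon,\rho]$, we have $g\ge u(1-\sqrt{2/\Lambda})$. Hence
$$\ln\frac1p\le4\Lambda+\sqrt{\frac{2\rho}{\epsilon\,(1-\sqrt{2/\Lambda})(1-\rho)}}.$$
Letting $\epsilon\to0$ and then $\Lambda\to\infty$ gives the matching lower bound. ∎

**Proof of Theorem 4:**

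We may assume $\zeta<\rho$. Let $u=\rho-\zeta/2$, so that $\Psi(u)<1$, and let $\xi=\min\{\zeta/2,1-\Psi(u)\}$. Ration the offers of each decision-maker independently with (6), taking $\epsilon'$ and $M_0$ from Lemma 3 and $N\ge n$ large. Lemma 2 gives privacy. Since $m_j\le(1-\xi)m_j/\Psi(u)$, Lemma 3 gives confirmation probability at least $u-\xi\ge\rho-\zeta$.

Conversely, suppose that confirmation probability $u>\rho$ could be guaranteed for one decision-maker, for all large $m$ and all $n$. Choose $h<1$ with $h\Psi(u)>1$, and give each applicant an offer independently with probability $hm/n$. Let $m\to\infty$ with $m/n\to0$. Given that a particular applicant has an offer, there are at most $m$ offers with probability $1-o(1)$. That applicant is therefore admitted with probability at least $u-o(1)$. Part 1 of Theorem 3 then gives $h\Psi(u)\le1$, a contradiction. ∎
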